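# Passive Learning of Deterministic Büchi Automata from Rejecting Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bohn and Löding showed that deterministic Büchi automata (DBAs) can be learned in the limit by a consistent polynomial-time learner, and that polynomial data suffices when the number of pairwise language-equivalent states is bounded. We give a short, self-contained proof of this result by means of a simpler learner. In place of a simulated active learning algorithm, it uses two rounds of Gold's construction: one for the right congruence of the target language, and one for its rejecting loops. For a DBA with $n$ states, at most $k$ of which accept any one language, the characteristic sample has size $O(|\Sigma|\,n^4(k+1)^{3k})$. In particular, the degree of the polynomial in $n$ does not depend on $k$.

**Keywords and phrases** deterministic Büchi automata, passive learning, characteristic samples, right congruences

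## 1 Introduction

A passive learner receives finitely many words, each labelled positive or negative, and builds an automaton that agrees with the labels. To exclude learners that only memorize their input, one asks for learning in the limit: every target language should have a characteristic sample whose presence in the input forces a correct answer. Gold [7] achieved this for DFAs with polynomial time and data. His method rests on the observation that two examples $xz$ and $yz$ with different labels force $x$ and $y$ into different states. For DBAs this is not enough, because a DBA may need several states that accept the same language.

Bohn and Löding overcame this obstacle. Their main result [4, Theorem 13, together with Theorems 5 and 15] provides a learner with three properties:

1. It runs in polynomial time and always returns a DBA consistent with the sample.
2. It learns every DBA language in the limit.
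3. For each fixed $k$, it has characteristic samples of polynomial size for DBAs in which at most $k$ states accept any one language.

Their learner, DBAInf, looks for finite words that cannot be extended to a rejecting loop. This property of a word concerns infinitely many extensions, so it cannot be read off an example. DBAInf therefore simulates an active DFA learner with an oracle built from the sample. The proof bounds this simulation, designs a second oracle from the target language, and shows that both oracles give the same answers and the same least counterexamples. The authors report that their attempts with a passive DFA learner were unsuccessful [4, Section 6].

We establish all three properties (Theorems 3, 7 and 8) for a different learner, which learns *the rejecting loops themselves*. Once the right congruence is known, a single example tells whether a word is a rejecting loop, so passive learning applies directly. The learner proceeds as follows:

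- Apply Gold's construction to obtain the right congruence.
- For each class, apply the same construction to obtain an automaton for its rejecting loops.
- Run these automata, taking an accepting transition and restarting whenever no rejecting loop can be completed.
- If the result contradicts the sample, return a default DBA.

Oracles, equivalence queries and least counterexamples are no longer needed, and one lemma covers both rounds of inference.

Most ingredients have predecessors. The inference procedure and the use of a default automaton follow Gold [7], whose method was adapted to ω-words by Angluin, Fisman and Shoval [2]. The restart construction is from [4], and our Lemma 6 is a version of Lemma 10 there. Up to the empty word, our sets of rejecting loops are the progress languages in the recurrent family of DFAs of Angluin and Fisman [1] for the complement language. Li, Schewe and Tang [8] study the dual families and translate them into DBAs.

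Inference in two rounds appears in the parity automaton learner of [5], which afterwards computes priorities and again simulates an active learner. Bohn, Li, Löding and Schewe [3] passively learn syntactic families of DFAs with the help of a saturation test. Our proof is closest to a combination of [3] and [8], but it needs no theory of such families and no saturation test. Löding and Walukiewicz [6] learn all co-Büchi languages from polynomial data by a more involved algorithm, whose output is history-deterministic rather than deterministic. Our contribution is the direct proof and the explicit bound on the data.

Section 2 fixes notation. Section 3 describes the learner and proves the first property, Section 4 proves the second, and Section 5 the third. Section 6 concludes.

## 2 Preliminaries

Let $\Sigma$ be a finite ordered alphabet. We write $\mathsf{Prf}(K)$ for the set of finite prefixes of words in $K$. A *lasso* is a pair $(u,v)\in\mathbb{UP}=\Sigma^*\times\Sigma^+$. It has length $|uv|$ and represents $uv^\omega$. For $x\in\Sigma^*$ we put $x(u,v)=(xu,v)$. If $K$ is a set of finite words, of ω-words or of lassos, its *residuals* are the sets $x^{-1}K=\{z\mid xz\in K\}$. The right congruence $\sim_K$ on $\Sigma^*$ relates $x$ and $y$ if $x^{-1}K=y^{-1}K$.

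A *transition system* (TS) $\mathcal T$ consists of a finite state set $Q$, an initial state and a function $\delta:Q\times\Sigma\to Q$. The state reached on $x$ from the initial state is $\mathcal T(x)$. A DBA is a TS with a set of accepting transitions. It accepts an ω-word if the run uses accepting transitions infinitely often. The language of a state is the language accepted when starting there. A finite word is *silent* from $q$ if its run from $q$ uses no accepting transition.

Let $X$ be $\Sigma^*$ or $\mathbb{UP}$. A *sample over $X$* is a pair $E=(E_+,E_-)$ of disjoint finite subsets of $X$, and its size $|E|$ is the total length of its examples. It is *consistent* with $K\subseteq X$ if $E_+\subseteq K$ and $E_-\cap K=\emptyset$. Containment of samples is componentwise. An *ω-sample* is a sample over $\mathbb{UP}$ in which no ω-word is represented with both labels. Consistency with an ω-language, or with a DBA, refers to the set of lassos representing its words.

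A *learner* maps ω-samples to DBAs. It is *consistent* if its input is always consistent with its output. An ω-sample $S^L$ consistent with $L$ is *characteristic* for $L$ if the learner returns one and the same DBA, accepting $L$, on all ω-samples that contain $S^L$ and are consistent with $L$. The learner *learns $L$ in the limit* if such a sample exists.

We use the textbook fact that two states of a minimal DFA with $N$ states are distinguished by a word shorter than $N$. Its counterpart for DBAs is also standard.

▶ **Lemma 1.** *If two states of a DBA with $n$ states have different languages, then these languages differ on a word represented by a lasso of length at most $2n^2$.*

**Proof.** Let $w$ be accepted from $p$ and rejected from $q$. Consider the run on $w$ from $(p,q)$ in the product of the DBA with itself. The transitions used infinitely often form a strongly connected graph. None of them is accepting in the second component, and one is accepting in the first. Take a simple cycle through that transition within this graph, and a simple path from $(p,q)$ to the cycle. Their labels form the lasso. ◀

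In particular, a DBA language and its set of lassos have the same right congruence.

## 3 A Learner Based on Rejecting Loops

### Idea of the Construction

Let $L$ be the target language. The set of *rejecting loops* after $u\in\Sigma^*$ is

$$R_u=\{\varepsilon\}\cup\{v\in\Sigma^+\mid uv\sim_L u\text{ and }uv^\omega\notin L\}.$$

It depends only on the $\sim_L$-class of $u$. The DBA we aim for cuts its input into blocks. A block that begins after the prefix $u$ ends as soon as it leaves $\mathsf{Prf}(R_u)$, and its last transition is accepting.

When $\sim_L$ is known, the label of $(u,v)$ determines whether $v\in R_u$. An ω-sample thus yields an ordinary sample for $R_u$. We learn an automaton for $R_u$ from it, and pass to prefixes only afterwards.

▶ **Example 2.** Let $L\subseteq\{a,b\}^\omega$ consist of the words with infinitely many occurrences of $aa$. Then $\sim_L$ has one class, and $R_\varepsilon$ consists of the words $v$ such that $vv$ avoids $aa$. The positive example $(\varepsilon,aba)$ proves that $aba\notin R_\varepsilon$. It does not exclude $aba$ from $\mathsf{Prf}(R_\varepsilon)$, and indeed $abab\in R_\varepsilon$. The set $\mathsf{Prf}(R_\varepsilon)$ consists of all words avoiding $aa$, so each block ends at its first occurrence of $aa$. ◀

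### Formal Description

A sample $E$ over $X$ *separates* $x,y\in\Sigma^*$ if, for some $z\in X$, one of $xz,yz$ lies in $E_+$ and the other in $E_-$. The following form of Gold's construction builds a TS whose states are words.

> **Procedure** $\mathsf{Grow}(E)$. Keep a list of states, at first containing only the initial state $\varepsilon$. Process each state $x$ in list order, including states added on the way. For each letter $a$ in order:
>
> - If $E$ separates $xa$ from every listed state, append $xa$ to the list.
> - Let $\delta(x,a)$ be the first listed state that $E$ does not separate from $xa$.

The transition is always defined, since no word is separated from itself. On an ω-sample $S$, the learner $\mathsf{LoopInf}$ performs four steps.

**Step 1.** Compute $\mathcal T=\mathsf{Grow}(S)$, with transition function $\delta$.

**Step 2.** For each state $u$ of $\mathcal T$, form the sample $E^u$ over $\Sigma^*$ given by

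$$E^u_+=\{\varepsilon\}\cup\{v\mid (u,v)\in S_-\text{ and }\mathcal T(uv)=\mathcal T(u)\},$$

$$E^u_-=\{v\mid (u,v)\in S_+\cup S_-\}\setminus E^u_+.$$

Compute $\mathcal D_u=\mathsf{Grow}(E^u)$, with transition function $\delta_u$. Call a state of $\mathcal D_u$ *live* if it belongs to $\mathsf{Prf}(E^u_+)$.

**Step 3.** Build a DBA $\mathcal B$ whose states are the triples $(t,u,x)$, where $t,u$ are states of $\mathcal T$ and $x$ is a state of $\mathcal D_u$. The initial state is $(\varepsilon,\varepsilon,\varepsilon)$. With $t'=\delta(t,a)$ and $x'=\delta_u(x,a)$, the $a$-transition from $(t,u,x)$

- is non-accepting and leads to $(t',u,x')$ if $x'$ is live,
- is accepting and leads to $(t',t',\varepsilon)$ otherwise.

**Step 4.** If $S$ is consistent with $\mathcal B$, return $\mathcal B$. Otherwise return a DBA that rejects exactly the words represented in $S_-$.

### Consistency and Running Time

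▶ **Theorem 3.** *$\mathsf{LoopInf}$ is consistent and runs in polynomial time.*

**Proof.** Step 4 ensures consistency. Every word appended by $\mathsf{Grow}(E)$ is separated from $\varepsilon$, so it is a prefix of an example (of its first component, for lassos). Hence the list has at most $|E|+1$ entries, and Steps 1–3 take polynomial time. So does the test in Step 4: a DBA with $s$ states accepts $uv^\omega$ iff its run on $uv^{2s}$ uses an accepting transition within the last $s$ copies of $v$.

It remains to construct the default DBA. Let $W$ be the set of ω-words represented in $S_-$. Take the residuals of $W$ as states, with initial state $W$ and transitions $Y\xrightarrow{a}a^{-1}Y$, and make only the loops on $\emptyset$ accepting. As $W$ is finite, this DBA rejects exactly $W$.

To bound its size, let $m=|S|$. The words of $W$ have at most $m$ distinct suffixes altogether. Two such suffixes that agree on their first $m^2$ letters are equal. Indeed, for some $0\le i<j\le m^2$, deleting $i$ or $j$ initial letters from both gives the same pair. So both equal $xy^\omega$, where $xy$ is their common prefix of length $j$ and $|x|=i$. Consequently, for $|x|\ge m^2$ the residual $x^{-1}W$ is empty or consists of a single suffix, while shorter words give at most $m^3$ non-empty residuals. Since suffixes can be compared on $m^2$ letters, the DBA is computable in polynomial time. ◀

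## 4 Completeness of the Learner

We first show that $\mathsf{Grow}$ recovers a right congruence from suitable examples. We then prove that the sets $R_u$ are regular and that cutting words into blocks recognizes $L$.

▶ **Lemma 4.** *Let $K\subseteq X$ have at most $N$ residuals, any two of which differ on an element of length at most $\ell$. Then there are a TS $\mathcal T_K$ and a sample $C_K$ consistent with $K$ such that:*

1. *The states of $\mathcal T_K$ are pairwise $\sim_K$-inequivalent words shorter than $N$, and $\mathcal T_K(x)\sim_K x$ for all $x$.*
2. *$C_K$ has at most $2|\Sigma|N^2$ examples, each of length at most $N+\ell$.*
3. *$\mathsf{Grow}(E)=\mathcal T_K$ for every sample $E$ that contains $C_K$ and is consistent with $K$.*

**Proof.** Let $\mathcal T_K$ be the result of running $\mathsf{Grow}$ with $\not\sim_K$ in place of separation. The listed words are pairwise inequivalent and form a prefix-closed set. So there are at most $N$ of them, each shorter than $N$. Every transition satisfies $\delta(x,a)\sim_K xa$, which gives (1) by induction.

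For all states $x,y$ and letters $a$ with $xa\not\sim_K y$, choose $z$ of length at most $\ell$ such that exactly one of $xaz,yz$ lies in $K$. Put both into $C_K$, labelled according to $K$. This gives (2).

Let $E$ be as in (3), let $x,y$ be states of $\mathcal T_K$, and let $a\in\Sigma$. If $xa\not\sim_K y$, then $E$ separates these words because it contains $C_K$. If $xa\sim_K y$, it does not, because it is consistent with $K$. Thus $\mathsf{Grow}(E)$ takes exactly the steps that produced $\mathcal T_K$. ◀

From now on, let $L$ be accepted by a DBA $\mathcal A$ with $n$ states, at most $k$ of which accept any one language. This is no restriction, as $k=n$ is allowed. Put $N=n(k+1)^k$.

Let $Q_u$ be the set of states of $\mathcal A$ with language $u^{-1}L$. Then $\mathcal A(u)\in Q_u$ and $|Q_u|\le k$, and reading $x$ leads from $Q_u$ into $Q_{ux}$.

▶ **Lemma 5.** *A word $v$ lies in $R_u$ iff $uv\sim_L u$ and there is a state $q\in Q_u$ from which all powers of $v$ are silent. Moreover, $R_u$ is accepted by a DFA with at most $N$ states.*

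**Proof.** For $v=\varepsilon$ both sides of the equivalence hold. So let $v\ne\varepsilon$ and $uv\sim_L u$. If $uv^\omega\notin L$, take $q=\mathcal A(uv^i)\in Q_u$, with $i$ so large that no accepting transition follows. Conversely, a state $q$ as in the statement rejects $v^\omega$, so $v^\omega\notin u^{-1}L$.

For $v\in\Sigma^*$, let $f_v$ be the partial map from $Q_u$ to $Q_{uv}$ that is defined on $q$ iff $v$ is silent from $q$, and then gives the state reached. Consider the pair consisting of the $\sim_L$-class of $uv$ and the map $f_v$. It takes at most $n(k+1)^k$ values, and together with a letter $a$ it determines the pair of $va$. It also determines whether $v\in R_u$: by the first claim, this holds iff the class is that of $u$ and $f_v$ can be iterated forever on some state. These pairs are therefore the states of a DFA for $R_u$. ◀

The *cuts* of $w\in\Sigma^\omega$ are the following prefixes $u_0,u_1,\dots$ of $w$. Let $u_0=\varepsilon$. Let $u_{i+1}=u_ix$ for the shortest $x\notin\mathsf{Prf}(R_{u_i})$ such that $u_ix$ is a prefix of $w$. If there is no such $x$, the sequence ends at $u_i$. Since $\varepsilon\in R_{u_i}$, the cuts grow strictly in length.

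▶ **Lemma 6.** *An ω-word belongs to $L$ iff it has infinitely many cuts.*

**Proof.** Suppose that $w=uw'$ has the last cut $u$. Every prefix of $w'$ lies in $\mathsf{Prf}(R_u)$, so by Lemma 5 it is silent from some state of $Q_u$. One state serves infinitely many of these prefixes, and hence all of them. This state rejects $w'$, so $w\notin L$.

Now suppose that $w\notin L$ has infinitely many cuts. From some point on, the run of $\mathcal A$ on $w$ uses no accepting transition. Beyond that point there are cuts $u_i$ and $u_j=u_iv$ with $i<j$ and $\mathcal A(u_i)=\mathcal A(u_j)$. Then $v$ is a silent loop on $\mathcal A(u_i)$, so $v\in R_{u_i}$. But the word $x$ with $u_{i+1}=u_ix$ is a prefix of $v$, contradicting $x\notin\mathsf{Prf}(R_{u_i})$. ◀

We can now define the characteristic sample $S^L$.

- Apply Lemma 4 to the set of lassos of $L$, which has at most $n$ residuals. By Lemma 1 we may take $\ell=2n^2$. This gives a TS $\mathcal T_L$ and a sample $C$.
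- For each state $u$ of $\mathcal T_L$, apply Lemma 4 to $R_u$. By Lemma 5 it has at most $N$ residuals, so we may take $\ell=N$. This gives a TS $\mathcal T_{R_u}$ and a sample $C_u$.
- For each state $x$ of $\mathcal T_{R_u}$ that lies in $\mathsf{Prf}(R_u)$, add to $C_u$ a shortest word of $R_u$ with prefix $x$, as a positive example.

Let $S^L$ consist of the lassos in $C$ and all lassos $(u,v)$ where $u$ is a state of $\mathcal T_L$ and $v\neq\varepsilon$ is an example of $C_u$. Label each lasso according to $L$.

▶ **Theorem 7.** *The sample $S^L$ is characteristic for $L$. Hence $\mathsf{LoopInf}$ is a consistent polynomial-time learner that learns every DBA language in the limit.*

**Proof.** Let $S$ contain $S^L$ and be consistent with $L$. By Lemma 4, Step 1 yields $\mathcal T=\mathcal T_L$. In particular, $\mathcal T(uv)=\mathcal T(u)$ iff $uv\sim_L u$.

It follows that each $E^u$ is consistent with $R_u$. It also contains every example of $C_u$, so Step 2 yields $\mathcal D_u=\mathcal T_{R_u}$. The live states are exactly those in $\mathsf{Prf}(R_u)$, because $E^u_+\subseteq R_u$ and because of the words added to $C_u$. Thus $\mathcal B$ does not depend on $S$. Moreover, $\mathcal D_u(x)\sim_{R_u}x$ for every word $x$, and a word lies in $\mathsf{Prf}(R_u)$ iff its residual is non-empty. Therefore

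$$\mathcal D_u(x)\text{ is live}\iff x\in\mathsf{Prf}(R_u).$$

Consider the run of $\mathcal B$ on an ω-word. Suppose that at the cut $u_i$ it is in state $(u,u,\varepsilon)$ with $u=\mathcal T(u_i)$, as it is for $i=0$. Since $u\sim_L u_i$, we have $R_u=R_{u_i}$. By the displayed equivalence, the next accepting transition occurs exactly at the cut $u_{i+1}$, or never if $u_i$ is the last cut. That transition leads to $(\mathcal T(u_{i+1}),\mathcal T(u_{i+1}),\varepsilon)$.

By induction, $\mathcal B$ accepts exactly the words with infinitely many cuts. So it accepts $L$ by Lemma 6, passes the test in Step 4, and is returned. Theorem 3 gives the remaining claims. ◀

## 5 Sample Size

Following [4], let $k$-IRC(DBA) be the class of languages that have a DBA in which at most $k$ states accept any one language. To bound the data required for this class, we count the examples in $S^L$.

▶ **Theorem 8.** *Let $L$ be accepted by a DBA with $n$ states, at most $k$ of which accept any one language. Then*

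$$|S^L|=O\big(|\Sigma|\,n^4(k+1)^{3k}\big).$$

*Thus, for each fixed $k$, $\mathsf{LoopInf}$ learns $k$-IRC(DBA) in the limit from polynomial data.*

**Proof.** By Lemma 4, $C$ has at most $2|\Sigma|n^2$ lassos, each of length at most $n+2n^2$.

There are at most $n$ samples $C_u$. Each has at most $2|\Sigma|N^2$ words from Lemma 4, of length at most $2N$, and at most $N$ added words. An added word also has length at most $2N$, since it consists of a state $x$ followed by the label of a shortest path to a final state in the DFA of Lemma 5.

As $|u|<n\le N$, the total size is $O(|\Sigma|(n^4+nN^3))$. Substituting $N=n(k+1)^k$ gives the bound. ◀

Taking $k=n$ bounds the data for an arbitrary DBA with $n$ states by $|\Sigma|\cdot2^{O(n\log n)}$.

## 6 Conclusion

Two rounds of Gold's construction suffice to learn all DBA languages in the limit in polynomial time, with polynomial data for each class $k$-IRC(DBA). The active learner of [4] can be dropped because membership in $R_u$ is witnessed by single examples, and prefixes can be taken after learning.

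The result concerns $\mathsf{LoopInf}$, and we do not claim that it outperforms DBAInf on every input. Like Gold's algorithm, it may return a default automaton when the sample is insufficient. Its data requirement for an individual language is governed by the DFAs for the sets $R_u$, which can be larger than the DFAs for their prefix closures that govern the analysis in [4]. The question from [4] of whether polynomial data suffices for all DBAs is not settled here.
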